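# Sharp limits on tuning an iterative method for cone complementarity problems in nonsmooth dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected iteration of Anitescu and Tasora for frictional contact leaves its step sizes and its triangular coupling matrix free, subject to a descent condition. We determine how much this freedom is worth when the condition is imposed a priori, as a matrix inequality. For a solvable contact problem and a zero start, the least number of sweeps that reaches a given accuracy equals, within absolute constants, a norm of the partial sums of the contact impulses. The lower bound holds for all admissible parameters. The upper bound uses parameters adapted to the instance and, if there is friction, a matrix step at each contact. For a falling column of $n$ identical frictional spheres, scalar steps suffice: halving the velocity error takes at least $n^2/16$ such sweeps with the Jacobi or Gauss-Seidel coupling, at least $\sqrt n/4$ with any coupling, and $O(\sqrt n)$ with an explicit schedule. We also show that the trace rule for Gauss-Seidel step sizes is admissible for all homogeneous convex bodies when the relaxation factor is at most $3/4$. This constant is sharp, and the default value $1$ can fail with a single contact.

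**Keywords** Cone complementarity · matrix splitting · lower bounds · step size · frictional contact

## 1 Introduction

Simulations of granular beds and other large assemblies of rigid bodies spend much of their time computing contact impulses. Anitescu and Tasora [1] obtain these impulses from a convex cone complementarity problem (CCP), which they solve by sweeping through the contacts and projecting onto the friction cones. Their method remains a standard solver [2]. A sweep has linear cost, so the method runs in linear time if the number of sweeps can be kept bounded.

The convergence theory in [1] extends that of Mangasarian [14] and covers far more than the implemented algorithm. The step sizes may change at every sweep, and any triangular matrix may replace the Gauss-Seidel coupling, as long as a descent assumption holds. This raises two questions. How fast can the method become if the freedom is used fully? And do the implemented parameters satisfy the assumption? The second point was observed in the experiments of [1] but was explicitly left without a guarantee.

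Earlier analyses mostly concern a given splitting. Luo and Tseng [12] prove linear convergence for polyhedral constraints, and Hayashi et al. [9] treat second-order cones. Lower bounds are known for cyclic and symmetrized coordinate descent [16,17]. Limits on arbitrary parameter schedules have recently been obtained for gradient descent [13,18], where varying the step gives acceleration, even with projections [4]. Those bounds do not cover a sweep, which can pass information through the entire assembly at once.

For the linear equations of a chain of length $n$, Gauss-Seidel needs order $n^2$ sweeps and optimal overrelaxation needs order $n$. Symmetric overrelaxation with Chebyshev extrapolation reaches order $\sqrt n$ on the model problem [19]. Extrapolation lies outside the theory of [1], however, as do Nesterov's method [15] and shock propagation [6]. Step-size strategies for contact problems are compared in [7].

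In this work we find the optimal number of sweeps for each instance, up to absolute constants, under the a priori form of the descent assumption (Theorems 1 and 2). The key fact is that a step can be produced by an admissible sweep essentially when each of its partial updates lowers the objective. Energy that one sweep could have dissipated can then be stored at the last contact and used by the next sweep to move larger impulses. The general upper bound uses parameters built from a near-solution, and with friction it uses matrix-valued steps.

For a column of frictional spheres we attain the optimal order $\sqrt n$ with the scalar steps of [1] and a schedule that depends only on $n$ and the accuracy (Theorem 4). With the two standard couplings, no admissible scalar steps improve on order $n^2$. We also settle the question about the implemented parameters (Theorem 3).

The storage mechanism was suggested by Galperin's billiard [8], in which a light particle stops a heavy one through repeated elastic collisions. Brown [5] related that billiard to quantum search, and our lower bound resembles the hybrid argument for search [3]. To our knowledge, neither the optimal sweep count nor the threshold $3/4$ has been determined before.

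## 2 The Cone Complementarity Problem and Its Sweeps

### 2.1 The problem of one time step

Let $M$ be the mass matrix and $D$ the matrix of contact directions for $p$ contacts. Put $A=M^{-1/2}D=[A_1,\dots,A_p]$ and $N=A^TA$. The impulse $x_i$ at contact $i$ lies in a closed convex cone $\Upsilon^i$. This is a half-line for a frictionless contact and a circular cone in $\mathbb R^3$ for Coulomb friction. The CCP is the optimality condition of

$$\min\ f(x)=\tfrac12\|Ax\|^2+q^Tx,\qquad x\in\Upsilon=\Upsilon^1\times\dots\times\Upsilon^p .$$

**Solvability assumption:** There is a solution $x^*$, and $E=\|Ax^*\|>0$. Each $\Upsilon^i$ contains a vector $c_i$ with $A_ic_i\ne0$.

A solution exists whenever the friction cone of the configuration is pointed [1], and for a contact one may take $c_i$ to be the normal. With $s^*=Nx^*+q$, complementarity gives

$$f(x)-f(x^*)=\tfrac12\|A(x-x^*)\|^2+\sum_i s_i^{*T}x_i,\qquad f(x^*)=-\tfrac12E^2, \tag{1}$$

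where each term of the sum is nonnegative on $\Upsilon$. The quantity $\|A(x-x^*)\|$ is the velocity error in the kinetic energy norm.

We call $x\in\Upsilon$ an *$\varepsilon$-solution* if $f(x)-f(x^*)\le\frac12\varepsilon^2E^2$. For $\varepsilon\le\frac12$, such a point satisfies

$$\tfrac12E\le\|Ax\|\le\tfrac32E,\qquad f(x)\le-\tfrac38E^2,\qquad -q^Tx\ge\tfrac12E^2 . \tag{2}$$

### 2.2 Admissible sweeps

A *sweep* takes $x\in\Upsilon$ to the point $x+\Delta$ defined by

$$x+\Delta=\lambda\,\Pi_\Upsilon\big(x-\omega B(Nx+q+K\Delta)\big)+(1-\lambda)x . \tag{3}$$

Here $0<\lambda\le1$, $\omega>0$, and $B$ is block diagonal and positive definite. The matrix $K$ is strictly block lower triangular in a *forward* sweep and strictly block upper triangular in a *backward* sweep, so (3) is solved one contact at a time. The *Jacobi coupling* is $K=0$. The *Gauss-Seidel coupling* is the corresponding strict block triangle of $N$.

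In [1] the blocks of $B$ have the form $\eta_iI$, and we speak of *scalar steps*. We also consider *matrix steps*, where the blocks are arbitrary symmetric positive definite matrices and $\Pi_\Upsilon$ is the projection in the norm $(y^TB^{-1}y)^{1/2}$. Scalar steps are a special case, and the two notions coincide for frictionless contacts. Define

$$H=(\lambda\omega B)^{-1},\qquad R=2H+K+K^T-N .$$

A sweep is *admissible* if $R\succ0$. All parameters may change from sweep to sweep and may depend on the data.

Assumption A3 of [1] requires $\Delta^TR\Delta\ge2\beta\|\Delta\|^2$, for some $\beta>0$, along the computed steps. Admissibility is the form of A3 that can be checked before the step is known, and it is the form used in [14]. Section 5.2 shows that the lower bounds fail if A3 is required only along a single run.

### 2.3 Limit sweeps

For a symmetric matrix $X$, let $\mathcal L(X)$ be its block lower triangle with the diagonal blocks halved. A forward sweep with $\lambda=\omega=1$ is determined by $R$ through $H+K=\mathcal L(N+R)$.

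A forward *limit sweep* freezes the contacts outside a set $J$. On $J$ it uses $\lambda=\omega=1$ and $H+K=\mathcal L(N_J+R_J)$, where $N_J$ is the principal submatrix, $R_J\succeq0$ and $H\succ0$. Backward limit sweeps are defined by reversing the list.

To approximate a limit sweep, let $R$ have the block $R_J+\delta I$ on $J$, diagonal blocks $\delta^{-1}I-N_{ii}$ off $J$, and zeros elsewhere. For small $\delta>0$ this gives an admissible sweep, with scalar steps if the limit sweep has them. Its $K$ does not depend on $\delta$, and $B_i=2\delta I$ off $J$. Solving (3) block by block shows that the result is continuous in $x\in\Upsilon$ and $\delta\ge0$.

Hence finitely many limit sweeps can be replaced by equally many admissible sweeps, with an arbitrarily small change in the final point. The same holds for the iteration matrices obtained by omitting the projection.

## 3 Complexity Theory of the Iterative Method

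Let $P_k$ keep the first $k$ blocks of a vector and set the others to zero, with $P_0=0$. Define

$$\rho(x)=\max_k\|AP_kx\|,\qquad \rho_\varepsilon=\inf\{\rho(x)/E:\ x\text{ is an }\varepsilon\text{-solution}\}.$$

Thus $\rho(x)$ is the largest velocity change seen when the impulses are applied one at a time in the order of the list. Let $T_\varepsilon$ be the least number of admissible sweeps, with matrix steps allowed, that takes $x^0=0$ to an $\varepsilon$-solution. We shall prove that

$$\tfrac12\rho_\varepsilon\le T_\varepsilon\le2000\,\rho_\varepsilon\qquad(0<\varepsilon\le\tfrac12). \tag{4}$$

We begin by applying the descent argument of [1,14] to an unfinished sweep.

**Lemma 1** *Let a forward sweep take $x\in\Upsilon$ to $x+\Delta$, and let $d=P_k\Delta$. Then $x+d\in\Upsilon$ and $f(x+d)\le f(x)-\frac12d^TRd$. For a backward sweep the same holds with $d=(I-P_k)\Delta$.*

*Proof* Feasibility holds block by block. Put $g=Nx+q$. The projected point in (3) is $x+\Delta/\lambda$. Testing the variational inequality of its $i$th block against $x_i$ gives

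$$\Delta_i^T\big(g+(H+K)\Delta\big)_i\le0 .$$

Sum over the blocks retained in $d$. By triangularity, $g^Td\le-d^T(H+K)d$. Adding $\frac12d^TNd$ to both sides proves the claim. □

**Theorem 1** *Let $x^r$ result from $r$ admissible sweeps started at $x^0\in\Upsilon$, and put $E_0^2=2(f(x^0)-f(x^*))$. Then*

$$\|A(P_l-P_k)(x^r-x^0)\|\le2rE_0\qquad(0\le k\le l\le p).$$

*In particular, $T_\varepsilon\ge\rho_\varepsilon/2$.*

*Proof* By Lemma 1, every partial update $y$ of every sweep is feasible and has $f(y)\le f(x^0)$. By (1), $\|A(y-x^*)\|\le E_0$. In either direction of sweeping, $(P_l-P_k)\Delta$ is a difference of two partial updates, so $\|A(P_l-P_k)\Delta\|\le2E_0$. Now sum over the sweeps. For the last statement take $k=0$ and $x^0=0$, so that $E_0=E$. □

The next lemma is a converse to Lemma 1. Preconditioners were constructed from prescribed steps in [11], to exhibit slow convergence. Here the matrix must also be triangular and admissible.

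**Lemma 2** *Let $x,x+\Delta\in\Upsilon$ and $J=\{k:\Delta_k\ne0\}$, and define the gains*

$$G_k=2\big(f(x)-f(x+P_k\Delta)\big).$$

*(a) If $G_k>0$ for all $k\in J$, then a forward limit sweep with matrix steps takes $x$ to $x+\Delta$, and its projection is inactive.*

*(b) If all blocks are one-dimensional, it suffices that $G_k\ge0$. One can then take*

$$2H_k=N_{kk}+(G_{k-1}+G_k)/\Delta_k^2\qquad(k\in J), \tag{5}$$

*and $K$ differs from the Gauss-Seidel coupling only between consecutive members of $J$.*

*The same statements hold for backward sweeps with the list reversed.*

*Proof* Restrict the problem to $J$ and relabel its members $1,\dots,p$. In case (a), choose $\delta>0$ so that $\tilde G_k=G_k-k\delta\ge0$ for all $k$. In case (b), take $\delta=0$. Put $\varphi_k(y)=\Delta_k^Ty_k/\|\Delta_k\|^2$ and $\varphi_{p+1}=0$, and define $S\succeq0$ by

$$y^TSy=\sum_{k=1}^p\tilde G_k\big(\varphi_k(y)-\varphi_{k+1}(y)\big)^2 .$$

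With $g=Nx+q$, direct expansion gives

$$\Delta_k^T(\mathcal L(S)\Delta)_k=\tfrac12(\tilde G_k-\tilde G_{k-1}),\qquad \Delta_k^T(g+\mathcal L(N)\Delta)_k=-\tfrac12(G_k-G_{k-1}).$$

Therefore $h=-g-\mathcal L(N+S)\Delta$ satisfies $\Delta_k^Th_k=\delta/2$ for every $k$.

In case (b) this forces $h=0$. We take $R_J=S$, which is tridiagonal and yields (5). In case (a), the matrices

$$C_k=\frac{4}{\delta}h_kh_k^T+I-\frac{\Delta_k\Delta_k^T}{\|\Delta_k\|^2}$$

are positive definite and satisfy $C_k\Delta_k=2h_k$. We take $R_J=S+\operatorname{diag}(C_k)$.

In both cases $(H+K)\Delta=-g$. The argument of the projection in (3) is thus $x+\Delta\in\Upsilon$, and $\Delta$ is the unique solution of (3). □

**Theorem 2** *For $0<\varepsilon\le\frac12$ we have $T_\varepsilon\le2000\rho_\varepsilon$.*

*Proof* Scale $q$ so that $E=1$. Choose $z\in\Upsilon$ with $f(z)-f(x^*)<\varepsilon^2/2$ and $\rho:=\rho(z)\le1.2\rho_\varepsilon$. The strict inequality can be arranged by moving slightly toward $x^*$. By (2), $\rho\ge\rho_\varepsilon\ge\frac12$. By Section 2.3, it suffices to reach $z$ with limit sweeps. If $p=1$, Lemma 2 does this in one sweep, so assume $p\ge2$.

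The *corners* between two points $y$ and $y'$ are the points $y+P_k(y'-y)$, $1\le k\le p$. We construct a short sequence from $0$ to $z$ whose corners have negative objective value, and then convert it into sweeps.

*Step 1: leaving the origin.* Put

$$a_k=-q^TP_kz=\langle Ax^*,AP_kz\rangle-s^{*T}P_kz .$$

By (1), $0\le s^{*T}P_kz\le\frac18$, so $|a_k|\le\frac54\rho$. Also $a_0=0$, and $a_p\ge\frac12$ by (2). For $0\le k\le p$ define

$$b_k=a_k-\min_{0\le i\le p}a_i,\qquad \zeta_k=\min_{i\ge k}b_i,\qquad \sigma=\frac{b_p}{\rho},\qquad \kappa=\frac1{8\rho^2}.$$

Then $0=\zeta_0\le\dots\le\zeta_p=\sigma\rho$, with $\frac1{2\rho}\le\sigma\le\frac52$ and $\kappa\zeta_p\le1$.

Let $y^1\in\Upsilon$ have the blocks $\kappa\zeta_kz_k$. Summation by parts gives

$$-q^TP_ky^1=\kappa\Big(\zeta_kb_k-\sum_{j=1}^kb_{j-1}(\zeta_j-\zeta_{j-1})\Big).$$

Whenever $\zeta_j>\zeta_{j-1}$ we have $b_{j-1}=\zeta_{j-1}$. The sum therefore lies between $0$ and $\zeta_k^2/2$. Since $b_k\ge\zeta_k$,

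$$\tfrac12\kappa\zeta_k^2\le-q^TP_ky^1\le b_k . \tag{6}$$

Moreover, $P_ky^1=\kappa\sum_{j\le k}(\zeta_j-\zeta_{j-1})(P_k-P_{j-1})z$, so $\|AP_ky^1\|\le2\kappa\rho\zeta_k$. Together with (6), this gives $f(P_ky^1)\le-\kappa\zeta_k^2/4$. Every nonzero corner between $0$ and $y^1$ thus has $f<0$, and

$$f(y^1)\le-\sigma^2/32,\qquad \rho(y^1)\le\sigma/4 .$$

*Step 2: moving to $z$.* Put $d=z-y^1$, so that $\rho(d)\le3\rho$. For $\tau\in[0,1]$ let $y(\tau)=y^1+\tau d$ and $\chi=\sigma+\sqrt\tau$. Convexity, (2) and $\sigma\le\frac52$ give

$$f(y(\tau))\le-(1-\tau)\frac{\sigma^2}{32}-\frac{3\tau}8\le-\frac{\sigma^2+\tau}{32}\le-\frac{\chi^2}{64}.$$

We also have $\|Ay(\tau)\|\le\frac14\sigma+\frac32\tau\le\frac32\chi$. By (6), $q^TP_kd\le b_k-a_k\le b_p\le\rho\chi$. For $0\le\theta\le\chi/(400\rho)$ it follows that

$$f(y(\tau)+\theta P_kd)\le-\frac{\chi^2}{64}+\frac{11}2\theta\rho\chi+\frac92\theta^2\rho^2<0 .$$

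Take $m=\lceil800\rho\rceil$, $\tau_j=(j/m)^2$ and $y^{j+1}=y(\tau_j)$ for $0\le j\le m$. Then

$$\tau_{j+1}-\tau_j=\frac{2\sqrt{\tau_j}+1/m}{m}\le\frac{\sigma+\sqrt{\tau_j}}{400\rho}.$$

Hence all corners along $y^1,\dots,y^{m+1}=z$ have $f<0$. They are feasible because $\Upsilon$ is a product.

*Step 3: storing the unused descent.* Let $-\nu<0$ be the largest value of $f$ at the nonzero corners of Steps 1 and 2. Choose levels $0>l_1>\dots>l_{2m}>-\nu$. Regard $c_1$ and $c_p$ as vectors supported on the first and last blocks. Along either direction $f$ tends to $+\infty$, so for $1\le j\le m$ there are $t_j,t_j'>0$ with

$$f(y^j+t_jc_p)=l_{2j-1},\qquad f(y^j+t_j'c_1)=l_{2j}.$$

Consider the following feasible sequence, whose steps are taken alternately forward and backward:

$$0\to y^1+t_1c_p\to y^1+t_1'c_1\to y^2+t_2c_p\to\dots\to y^m+t_m'c_1\to z .$$

In a forward step, the partial updates with $1\le k<p$ are corners. In a backward step, the only intermediate point is $y^j$. Each step ends at a lower value of $f$ than it starts from. All gains at moving blocks are therefore positive, and Lemma 2(a) applies to every step. The number of sweeps is $2m+1\le1920\rho_\varepsilon+3\le2000\rho_\varepsilon$. □

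Since $\rho_\varepsilon\le\rho(x^*)/E$, the optimal number of sweeps stays bounded as $\varepsilon\to0$. The parameters in Theorem 2 are built from $z$, so the theorem does not supply a solver. It shows that, for this class of sweeps, Theorem 1 is sharp up to a constant on every instance.

## 4 Implementation: The Trace Rule

Algorithm 1 of [1] combines the Gauss-Seidel coupling with the scalar steps $\eta_i=3/\operatorname{Trace}(N_{ii})$. Its default parameters are $\lambda=\omega=1$. For this coupling $R$ is block diagonal, and the sweep is admissible exactly when

$$\lambda\omega<\frac{2\operatorname{Trace}(N_{ii})}{3\|N_{ii}\|}\qquad\text{for all } i, \tag{7}$$

where the norm is the spectral norm.

Consider a free body of mass $m$ and inertia tensor $\mathcal I$. Let $c$ be a point of the body, measured from its centroid, and let $[c]$ be the matrix of the cross product with $c$. An impulse applied at $c$ changes the velocity of that point through the matrix

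$$W=m^{-1}I+[c]^T\mathcal I^{-1}[c].$$

Up to an orthogonal change of frame, $N_{ii}$ is the sum of these matrices for the two bodies in contact. A fixed obstacle contributes zero.

For a homogeneous ball, $mW$ has eigenvalues $1,\frac72,\frac72$ at every surface point, and (7) reads $\lambda\omega<32/21$. The default is therefore safe for balls, on which the experiments of [1] are based. It is not safe for all convex shapes.

**Theorem 3** *Consider three-dimensional frictional contacts, the Gauss-Seidel coupling and the trace rule.*

*(a) If $\lambda\omega\le\frac34$, the sweep is admissible for every assembly of homogeneous convex bodies and fixed obstacles, whatever their masses and friction coefficients.*

*(b) Let $\lambda=1$ and $\frac34<\omega\le2$, and let $\mu>0$ be any friction coefficient. There are a homogeneous tetrahedron touching a plane at one vertex and a free velocity for which the iterates from $x^0=0$ do not converge to the solution, even in velocity. The friction cone of this configuration is pointed.*

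*Proof* (a) For a unit vector $u$,

$$m\,u^TWu=\max_V\frac{(u^TV(c))^2}{\operatorname{avg}\|V\|^2},$$

where $V$ ranges over nonzero rigid velocity fields and the average is taken over the body. The function $\ell=u^TV$ is affine. We claim that

$$\ell(c)^2\le16\operatorname{avg}\ell^2 . \tag{8}$$

This is a form of the inclusion theorem of Kannan, Lovász and Simonovits [10], and it has a short proof. In polar coordinates about $c$, the body is a union of segments starting at $c$. After rescaling to $[0,1]$, each segment carries the probability density $3s^2$. For every real $\alpha$,

$$\int_0^1(1-\alpha s)^2\,3s^2\,ds=\tfrac1{16}+\tfrac35\big(\alpha-\tfrac54\big)^2 .$$

Averaging over the segments proves (8).

If $V$ has nonzero angular velocity, it is not everywhere parallel to $u$, and so $\operatorname{avg}\ell^2<\operatorname{avg}\|V\|^2$. If $V$ is a translation, the quotient is at most $1$. Thus the eigenvalues of $mW$ lie in $[1,16)$, and

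$$\operatorname{Trace}W\ge\|W\|+2/m>\tfrac98\|W\|.$$

The inequality $\operatorname{Trace}W>\frac98\|W\|$ is preserved under sums. The right side of (7) therefore exceeds $\frac34$.

(b) Take unit mass and the vertices $(0,0,0)$, $(1,\pm L,-\delta)$ and $(1,0,2\delta)$. The first coordinate is the height above the plane. The centroid is $(\frac34,0,0)$. The covariance matrix is diagonal, with entries $\frac3{80}$, $\sigma_2^2$ and $\sigma_3^2$, where $\sigma_2$ is proportional to $L$ and $\sigma_3$ to $\delta$. Hence

$$N=\operatorname{diag}\Big(1,\ 1+\frac{9/16}{3/80+\sigma_2^2},\ 1+\frac{9/16}{3/80+\sigma_3^2}\Big).$$

As $L\to\infty$ and $\delta\to0$, we have $N\to\operatorname{diag}(1,1,16)$ and $\eta\to\frac16$. Fix $L$ and $\delta$ so that $\omega\eta N_{33}>2$ and $\omega\eta<1$. Since $N\succ0$, the friction cone is pointed, and convergence of the velocities is equivalent to convergence of the impulses.

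Choose a translational free velocity so that $q=-Nx^*$, where $x^*=(1,0,\xi)$ and $0<\xi<\mu\omega\eta$. Then $x^*$ is the solution, and it lies in the interior of the cone. The second component of every iterate is zero.

We claim that $e_r=x_3^r-\xi$ never vanishes. We have $e_0=-\xi$. If the projection is inactive, then $e_{r+1}=(1-\omega\eta N_{33})e_r$. If it is active, its argument has normal component $\omega\eta+(1-\omega\eta)x_1^r\ge\omega\eta$. The projection increases this component and lands on the boundary of the cone, so $|x_3^{r+1}|\ge\mu\omega\eta>\xi$. This proves the claim.

If $x^r$ converged to $x^*$, the projection would eventually be inactive. Then $|e_r|$ would grow geometrically, which is a contradiction. □

By part (a) and [1, Corollary 1], the choice $\lambda=1$, $\omega=\frac34$ makes the velocities converge for every such assembly with a pointed friction cone. The safeguard of halving $\omega$, suggested in [1], is then unnecessary.

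Failure at $\omega=1$ does not require an extreme shape. An ellipsoid with semiaxes $10,3,1$, touching a plane at an end of its middle axis, has $N=\operatorname{diag}(1,\frac{154}{109},\frac{11}2)$. Here $\eta N_{33}>2$ and $\eta<1$, so the proof of (b) applies.

## 5 Examples

### 5.1 A bed on a floor

Consider bodies of total mass $m_{\rm tot}$ above a horizontal floor, which is the only obstacle. All gaps are zero, and the free velocity is a unit downward translation. Up to scaling, this is one step under gravity starting from rest. Let $m_0$ be the total mass of the bodies that touch the floor. Let $\vartheta$ be the fraction of the kinetic energy removed by the exact solution.

**Corollary 1** *If the floor contacts are consecutive in the list, then*

$$T_{1/2}\ge\tfrac14\sqrt{\vartheta\,m_{\rm tot}/m_0}.$$

*Proof* Here $f$ is the change in kinetic energy, so $E^2=\vartheta m_{\rm tot}$. Internal impulses cancel, so $-q^Tx$ is the total vertical impulse of the floor. By (2), it is at least $E^2/2$ at a $\frac12$-solution. By the Cauchy-Schwarz inequality, the floor impulses alone then produce a velocity change of norm at least $E^2/(2\sqrt{m_0})$. Theorem 1 bounds this norm by $2rE$. □

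Thus no admissible tuning removes the dependence on mass ratios. For a bed of $n$ equal bodies with $O(n^{2/3})$ of them on the floor, listed layer by layer and with $\vartheta$ bounded below, at least order $n^{1/6}$ sweeps are needed.

The hypothesis on the list cannot be dropped. Take at least $h$ separate columns of $h$ unit-mass balls, listed column by column from the bottom. Then $\rho(x^*)^2\le E^2+h^2\le2E^2$, so $T_\varepsilon$ is bounded by Theorem 2.

### 5.2 A column of spheres

Stack $n\ge3$ homogeneous balls of unit mass and radius on the floor, with friction coefficient $\mu>0$. Number the contacts upward. The matrix $N$ splits into a normal part and two tangential parts, all tridiagonal. The normal part has diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Each tangential part has diagonal $\frac72(1,2,\dots,2)$ and off-diagonal entries $\frac32$.

In the *falling column*, every ball has vertical free velocity $-1$. The solution stops all the balls, its normal impulses are $n,n-1,\dots,1$, and $E^2=n$.

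**Theorem 4** *(a) At least $\sqrt n/4$ admissible sweeps are needed to take $x^0=0$ to a $\frac12$-solution of the falling column.*

*(b) If the sweeps have scalar steps and Jacobi or Gauss-Seidel couplings, at least $n^2/16$ are needed.*

*(c) For $0<\varepsilon\le\frac12$, there is a sequence of $O(\sqrt n+\log n\,\log(1/\varepsilon))$ admissible sweeps with scalar steps that takes $x^0=0$ to an $\varepsilon$-solution of the falling column. It depends only on $n$ and $\varepsilon$, has $\lambda=\omega=1$, and has $O(n)$ nonzero entries in each $K$. For every $q$ whose solution is interior to $\Upsilon$, the same sequence multiplies $\|A(x-x^*)\|$ by at most $\varepsilon$ from every start in a neighborhood of $x^*$.*

*Proof* Part (a) is Corollary 1 with $m_0=\vartheta=1$.

For (b), the tangential diagonal entries of $R\succ0$ force $2H_1>\frac72$ and $2H_k>7$ for $k\ge2$. For either coupling, $R$ splits in the same way as $N$. By diagonal dominance, its normal part is at least $\frac32I$. Lemma 1 then shows that the squared norms of the normal parts of all the steps sum to at most $2n/3$. After $r$ sweeps, the vector $\gamma$ of normal impulses satisfies $\|\gamma\|^2\le2nr/3$.

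At a $\frac12$-solution, the vertical velocities $v$ have norm at most $\sqrt n/2$. Therefore

$$\gamma_k=\sum_{i\ge k}(1+v_i)\ge n/2+1-k .$$

It follows that $\|\gamma\|^2\ge\int_0^{n/2}s^2\,ds=n^3/24$, and so $r\ge n^2/16$.

We prove (c) in five steps. In the first four, the projection is omitted and $x^*$ denotes $-N^{-1}q$.

*Step 1: reduction to the normal components.* Let $w\in\mathbb R^n$ be the vertical velocity error. A normal increment $\Delta_k$ adds $\Delta_kd_k$ to $w$, where $d_1=e_1$, $d_k=e_k-e_{k-1}$, and the $e_k$ are the coordinate vectors. Through Step 3, $A$ denotes $[d_1,\dots,d_n]$. The gains of Lemma 2 are the decreases of $\|w\|^2$ since the start of the sweep.

Call a step *legal* if all its gains are nonnegative and, at each moving contact $k$,

$$(\text{gain before }k)+(\text{gain after }k)\ge\tfrac52\|\Delta_kd_k\|^2 . \tag{9}$$

By Lemma 2(b), a legal step is produced by a limit sweep with $2H_k\ge\frac72\|d_k\|^2$. The right side of this inequality is the tangential diagonal entry of $N$. We may therefore use the same $H_k$ in the tangential directions, with the Gauss-Seidel coupling there. This gives a limit sweep of the frictional problem with scalar steps.

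*Step 2: transport along a range of contacts.* Fix a range of consecutive contacts. Suppose that the unit vectors $u=\pm d_{\rm first}/\|d_{\rm first}\|$ and $u'=d_{\rm last}/\|d_{\rm last}\|$ are orthogonal. Suppose also that $w=-y+t_0u$, where $t_0>0$ and $y=Az\ne0$ with $z$ supported in the range, and that

$$y\perp u,u',\qquad \langle y,AP_kz\rangle\ge0,\qquad \|AP_kz\|\le L,\qquad \|y\|^2\le2Lt_0 \tag{10}$$

for all $k$. We show that $O(L/\|y\|+\log(1/\varepsilon'))$ legal steps reduce $\|w\|$ by any given factor $\varepsilon'\le\frac12$.

The errors will have the form $w=-(1-\tau)y+au+bu'$. Raising $\tau$ by $\theta$ means adding $\theta z$ to the impulses, while $a$ and $b$ are changed at the two end contacts.

**Algorithm 1**

1. Put $\tau=0$ and $t=t_0/2$. Step forward from $(a,b)=(2t,0)$ to $(t,\frac54t)$.
2. Step backward from $(t,\frac54t)$ to $(\frac54t,t)$.
3. Put $\theta=\min\{t/(100L),1-\tau\}$. Step forward, raising $\tau$ by $\theta$ and moving $(a,b)$ to $(t',\frac54t')$, where $t'\ge t$ is chosen to keep $\|w\|$ unchanged. Replace $t$ by $t'$, and return to line 2 if $\tau<1$.
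4. Halve $a$ and $b$ in each of $\lceil\log_2(1/\varepsilon')\rceil$ forward steps.

In line 1 the gains are $3t^2$ and $\frac{23}{16}t^2$, and the right sides of (9) are $\frac52t^2$ and $\frac{125}{32}t^2$. In line 2 the gains are $\frac9{16}t^2$ and $0$, and both right sides are $\frac5{32}t^2$. In line 4, halving $a$ adds $\frac34a^2$ to the gain and requires $\frac58a^2$, and likewise for $b$. All these steps are legal.

In line 3, conservation of $\|w\|$ means

$$\tfrac{41}{16}(t'^2-t^2)=\theta(2-2\tau-\theta)\|y\|^2 .$$

By (10) and $t\ge t_0/2$, this gives $t'^2\le1.04t^2$. After any contact $k$ of the range other than the last, the error is

$$-(1-\tau)y+t'u+tu'+\theta AP_kz .$$

By (10), its squared norm is at most $(1-\tau)^2\|y\|^2+(\sqrt{2.04}+0.01)^2t^2$. The gain is therefore at least $0.49t^2$. The final gain is zero. Since $\|z_kd_k\|\le2L$, every contact has $\|\Delta_kd_k\|\le0.3t$, so the right side of (9) is at most $0.225t^2$. Hence line 3 is legal.

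Put $\alpha=\|y\|/L\le1$. Conservation of $\|w\|$ gives $t\ge\frac12\|y\|\sqrt\tau$, and (10) gives $t\ge\|y\|^2/(4L)$. In every execution of line 3 except the last,

$$\theta\ge\max\{\alpha\sqrt\tau/200,\ \alpha^2/400\}.$$

Thus $\sqrt\tau$ increases by at least $\frac13\min\{\theta/\sqrt\tau,\sqrt\theta\}\ge\alpha/600$. This proves the stated count.

*Step 3: two applications.* First let $w=-(1,\dots,1)$, and use all the contacts. Conditions (10) hold with

$$u=-e_1,\quad t_0=1,\quad y=(0,1,\dots,1),\quad z=(n-1,n-1,n-2,\dots,1),\quad L=n .$$

A constant error is therefore reduced by the factor $\varepsilon'$ in $O(\sqrt n+\log(1/\varepsilon'))$ sweeps.

Next consider a segment of $\ell\ge6$ balls, divided into two parts whose lengths differ by at most one. Suppose that $w$ is constant on each part. We use only the contacts inside the segment. They neither change the mean of $w$ on the segment nor respond to it. By linearity, we may assume that $w$ is supported on the segment, has mean zero, and satisfies $\langle w,d_j\rangle=-1$ at the contact $j$ between the parts.

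Take a backward step that adds $\frac14d_j$ and then $\frac14u$ to $w$, where $u=d_{\rm first}/\sqrt2$. Its gains are $\frac38$ and $\frac5{16}$, so it is legal. The error is now $-y+\frac14u$, where $y=-w-\frac14d_j$ in terms of the original $w$.

On the segment, $y$ is nondecreasing, has mean zero and has entries in $[-1,1]$. It is orthogonal to $u$ and $u'$. Hence $y=Az$, with $z_k=\sum_{i\ge k}y_i\in[0,\ell]$ at the contacts inside the segment. Consequently

$$\langle y,AP_kz\rangle=\sum_{i\le k}z_i\langle y,d_i\rangle\ge0,\qquad \|AP_kz\|\le\sqrt\ell+\ell .$$

Also $(\ell-2)/9\le\|y\|^2\le\ell$. So (10) holds with $L=2\ell$ and $t_0=\frac14$, and $O(\sqrt\ell+\log(1/\varepsilon'))$ sweeps reduce the deviation from the mean by the factor $\varepsilon'$.

For the finitely many lengths $\ell<6$, the same count is achieved by Gauss-Seidel sweeps with $H_k=4$, which converge geometrically.

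*Step 4: arbitrary errors.* Bisect the column repeatedly until single balls remain. Working from the finest level to the coarsest, merge the two parts of each segment by Step 3. Segments of one level are disjoint, and the contacts between them are frozen. They can thus be treated simultaneously, at the cost of a factor two for aligning the directions of the sweeps. Finish with the first application in Step 3.

There are $s=O(\log n)$ stages. Let $F_i$ be the linear error map of stage $i$. By Lemma 1, applied to the moving contacts with the whole space as cone, $\|F_i\|\le1$. Let $Q_i$ be the orthogonal projection onto vectors that are constant on each segment formed at stage $i$, with $Q_0=I$ and $Q_s=0$. Step 3 gives $\|F_iQ_{i-1}-Q_i\|\le\varepsilon'$. By induction, $\|F_s\cdots F_1\|\le s\varepsilon'$.

Take $\varepsilon'=\varepsilon/(2s)$. The square roots of the segment lengths sum over the levels to $O(\sqrt n)$, so the number of sweeps is $O(\sqrt n+\log n\,\log(1/\varepsilon))$.

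The tangential errors evolve separately and never grow in the energy norm. The tangential parts of $N$ have spectrum in $[2,10]$. Appending $O(\log(1/\varepsilon))$ Jacobi sweeps with $H=10I$ reduces these errors by the factor $\varepsilon/2$ without increasing the normal error. The entire linear error map now has norm at most $\varepsilon/2$. By Section 2.3, admissible sweeps achieve norm at most $\varepsilon$. Lemma 2(b) gives the sparsity of $K$.

*Step 5: the projection.* If $x^*$ is interior to $\Upsilon$ and $x^0$ is close enough to it, the unprojected iterates stay in $\Upsilon$ and therefore solve (3). This proves the last assertion of (c).

For the falling column started at zero, the limit sweeps of the merging stages do nothing, because the error is constant. During the final application of Algorithm 1, the tangential impulses vanish and the normal impulses are

$$\tau z+(1-a)e_1+(b/\sqrt2)e_n .$$

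Only the first entry, $\tau(n-1)+1-a$, could be negative. But $\|w\|^2\le n$ gives $a^2\le1+2\tau(n-1)$, and hence $a\le1+\tau(n-1)$. The projection is thus inactive, and the limit sweeps reach an $(\varepsilon/2)$-solution. The appended Jacobi sweeps do not increase $f$. By Section 2.3, sufficiently close admissible sweeps reach an $\varepsilon$-solution. □

Admissibility is needed in (a) and (b). A single forward sweep with the Gauss-Seidel coupling, $\lambda=\omega=1$, $H_1=1/n$ and $H_k=(n+2-k)/(n+1-k)$ for $k\ge2$ solves the falling column exactly. That step satisfies $\Delta^TR\Delta=n>0$, although $R$ is indefinite.

## 6 Conclusions

Under the a priori descent condition, the best possible number of sweeps from a zero start is determined, within absolute constants, by the partial sums of the contact impulses. On a column of frictional spheres, no admissible scalar steps bring the standard couplings below order $n^2$. A different sparse coupling, still covered by the convergence theory of [1], attains the optimal order $\sqrt n$. For the algorithm as implemented, $3/4$ is the sharp bound on the relaxation factor over all homogeneous convex bodies.

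Two questions remain open. For general frictional assemblies, we have not shown that scalar steps attain the order in (4). Beyond the column, we do not know when parameters independent of the load can attain it. The constants in the constructions are large, and we make no claim about their speed at practical problem sizes.

## A Notations

- $p$, $\Upsilon$: the number of contacts and the product of their cones.
- $A$, $N=A^TA$, $q$, $f$: the data and the objective of the CCP.
- $E$: the kinetic energy norm of the exact velocity change.
- $B$, $K$, $\lambda$, $\omega$: the parameters of a sweep.
- $H$, $R$: the inverse step matrix and the matrix that defines admissibility.
- $P_k$, $G_k$: truncation to the first $k$ contacts, and the gain of the corresponding partial update.
- $\rho(x)$, $\rho_\varepsilon$: the largest norm of a partial sum, and its normalized infimum over $\varepsilon$-solutions.
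- $T_\varepsilon$: the least number of admissible sweeps from zero to an $\varepsilon$-solution.
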